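# Correlations of the flip-the-state chain on randomly perturbed restricted Boltzmann machines: the worst-case exponent is two

Claude

*Autonomous unpublished manuscript*

**Abstract** The flip-the-state operator was proposed as a replacement for Gibbs sampling in restricted Boltzmann machines (RBMs) and is known to be ergodic. We ask what rate of convergence can be guaranteed once coincidences among the parameters are removed by independent uniform noise from $[-\sigma,\sigma]$, $\sigma\le1$. For every RBM with $N$ units, with high probability over the noise, the stationary correlations of bounded functions and the error from a warm start are $O(t^{-2})$ after $t$ steps. The constant is polynomial in $N$, $1/\sigma$, and the relaxation time of Gibbs sampling. The exponent cannot be improved. We construct RBMs with parameters of size $O(N)$ on which, for $\sigma\le N^{-2}$, Gibbs sampling has relaxation time $O(N^2)$, while with high probability the flip-the-state chain has a warm-start error of order at least $N^{-1}(1+\sigma t)^{-2}$ for exponentially many steps. Its spectral gap is then exponentially small.

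**Keywords** Restricted Boltzmann machine · Markov chain Monte Carlo · Gibbs sampling · Mixing rate · Smoothed analysis · Weak Poincaré inequality

## 1 Introduction

Training a restricted Boltzmann machine (RBM, Smolensky 1986; Hinton 2002) requires samples from the model. These are usually produced by Gibbs sampling, which redraws the two layers in turn. Brügge et al. (2013) introduced an alternative, the *flip-the-state* operator, which changes each unit as often as detailed balance permits. The exception is a *tie*, where the two values of a unit are equally likely and a fair coin is used. They proved that the chain is irreducible and aperiodic, and found experimentally that it often has a smaller second largest eigenvalue modulus (SLEM) and shorter autocorrelation times than Gibbs sampling.

A replacement for Gibbs sampling should be fast whenever Gibbs sampling is. For the flip-the-state operator this fails if the parameters are tuned so that units are almost, but not exactly, tied. One might expect a little random noise in the parameters to remove such cases and to give a geometric rate polynomially related to that of Gibbs sampling.

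We show that noise gives a power law instead, and we determine its exponent. Let the RBM have $N$ units, perturb every parameter uniformly by at most $\sigma\le1$, and let $\gamma$ be the resulting spectral gap of Gibbs sampling. With high probability, the error after $t$ steps from a warm start is at most $\mathrm{poly}(N,1/\sigma,1/\gamma)\,t^{-2}$ (Theorem 1). Conversely, for $\sigma=N^{-2}$ there are RBMs with parameters of size $O(N)$ and $1/\gamma=O(N^2)$ on which, with high probability, the error decays no faster than $t^{-2}$ for $e^{\Omega(N)}$ steps, and the SLEM is $1-e^{-\Omega(N)}$ (Theorem 2). Among guarantees with polynomial constants, the exponent two is therefore optimal.

Section 2 fixes notation. Section 3 introduces the perturbation model, reviews related work, and proves the upper bound. Section 4 gives the construction. Consequences and limitations are discussed in Sects. 5 and 6.

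## 2 Background

An RBM with $N$ binary units has states $s=(\mathbf v,\mathbf h)\in\Omega=\{0,1\}^N$ and distribution $p(s)\propto e^{-\mathcal E(s)}$, where
$$\mathcal E(\mathbf v,\mathbf h)=-\sum_{i,j}w_{ij}h_iv_j-\sum_jb_jv_j-\sum_ic_ih_i .$$
We write $\boldsymbol\theta$ for the vector of weights and biases. The *input* $x_k$ of unit $k$ is its conditional log-odds, that is, $b_j+\sum_iw_{ij}h_i$ for a visible unit and $c_i+\sum_jw_{ij}v_j$ for a hidden unit.

Gibbs sampling is the operator $\mathbf G=\mathbf G_h\mathbf G_v$, whose factors redraw one layer given the other. The flip-the-state operator is $\mathbf T=\mathbf T_h\mathbf T_v$. Each factor updates the units of one layer independently. A unit whose flip changes the energy by $\Delta\ne0$ is flipped with probability $\min\{1,e^{-\Delta}\}$. If $\Delta=0$, it is flipped with probability $1/2$.

Operators act on functions, and $\|\cdot\|$ is the norm of $L^2(p)$. The operators $\mathbf G_v$ and $\mathbf G_h$ are the orthogonal projections onto the functions of $\mathbf h$ and of $\mathbf v$, respectively. Put
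$$\gamma=1-\mathrm{SLEM}(\mathbf G),\qquad \mathcal D(f)=\|f-\mathbf G_vf\|^2+\|f-\mathbf G_hf\|^2 .$$
The nonzero eigenvalues of $\mathbf G$ are those of $\mathbf G_h\mathbf G_v\mathbf G_h$. Hence $\mathbf G_v\mathbf G_h$ has norm $\sqrt{1-\gamma}$ on functions of mean zero (see Liu et al. 1994), and
$$\frac\gamma2\le\inf_{f\text{ nonconstant}}\frac{\mathcal D(f)}{\operatorname{Var}f}\le\gamma. \tag{1}$$
For the right inequality, take an eigenfunction of $\mathbf G_h\mathbf G_v\mathbf G_h$ with eigenvalue $1-\gamma$ that depends only on $\mathbf v$. For the left one, let $f$ have mean zero and put $a=\|\mathbf G_vf\|^2+\|\mathbf G_hf\|^2$. Then $a^2\le\|f\|^2\|\mathbf G_vf+\mathbf G_hf\|^2\le\|f\|^2(1+\sqrt{1-\gamma})\,a$, and $\mathcal D(f)=2\|f\|^2-a$.

For a stationary chain $(S_t)$ with operator $\mathbf T$, define
$$\operatorname{cov}_{\mathbf T}(t)=\sup_{f,g:\Omega\to[0,1]}\big|\operatorname{Cov}(g(S_0),f(S_t))\big| .$$
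An initial distribution $\mu$ is *$B$-warm* if $\mu\le Bp$. Taking $g=\mu/(Bp)$ shows that
$$\|\mu\mathbf T^t-p\|_{\mathrm{TV}}\le B\operatorname{cov}_{\mathbf T}(t). \tag{2}$$
The same holds for Gibbs sampling, where $\operatorname{cov}_{\mathbf G}(t)\le(1-\gamma)^{t-1}$.

## 3 The flip-the-state operator on perturbed RBMs

We use the perturbation model of smoothed analysis (Spielman and Teng 2004).

**Definition 1** A *$\sigma$-perturbation* of an RBM is obtained by adding to every weight and bias an independent random variable that is uniform on $[-\sigma,\sigma]$.

**Definition 2** Unit $k$ is *$\varepsilon$-tied* in state $s$ if $|x_k(s)|\le\varepsilon$. For $d=1,2$, let $\Omega_d(\varepsilon)$ be the set of states in which at least $d$ units, counted over both layers, are $\varepsilon$-tied.

After a perturbation, $p$, $\gamma$, $\mathbf G$, and $\mathbf T$ refer to the perturbed RBM.

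### 3.1 Spectrum of a layer update

Call the set of states with a given $\mathbf h$ a *fiber* of $\mathbf T_v$. On a fiber, define for each visible unit
$$\chi_j=\begin{cases}e^{-x_j/2}&\text{if }v_j=1,\\-e^{x_j/2}&\text{if }v_j=0,\end{cases}\qquad\qquad \lambda_j=\begin{cases}-e^{-|x_j|}&\text{if }x_j\neq0,\\0&\text{if }x_j=0.\end{cases} \tag{3}$$
The function $\chi_j$ has conditional mean zero and variance one. It is an eigenfunction of the update of unit $j$ with eigenvalue $\lambda_j$. The products $\chi_J=\prod_{j\in J}\chi_j$ therefore form an orthonormal eigenbasis of $\mathbf T_v$ on the fiber, with eigenvalues $\prod_{j\in J}\lambda_j$. The operator $\mathbf G_v$ projects onto $\chi_\emptyset$. The hidden layer is analogous.

Without noise, no bound in terms of $N$ and $\gamma$ is possible. If all weights vanish and two visible biases equal $\varepsilon>0$, then $\gamma=1$, but $\mathbf T$ has the eigenvalue $e^{-2\varepsilon}$. The two units nearly always flip together, so their parity is nearly conserved.

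### 3.2 Related work

For randomly selected units, Peskun (1973) implies that increasing the flip probabilities cannot increase the asymptotic variance. This fails for a fixed order, and Neal (2024) illustrates the obstacle by the conserved parity of two bits. Brügge et al. (2021) extended the ergodicity theorem of Brügge et al. (2013) to all positive binary distributions. They also noted that continuously distributed parameters almost surely produce no ties, in which case $\mathbf T$ is the ordinary Metropolis algorithm. Theorems 1 and 2 thus apply to that algorithm as well. Neither ergodicity theorem gives a rate.

Qin and Jones (2022) relate the geometric ergodicity of two-block Gibbs samplers to that of their Metropolis variants. Kwon (2026) compares spectral gaps when each block update is within operator distance $\lambda_0<1$ of the Gibbs update. For $\mathbf T$, the value of $1-\lambda_0$ is governed by the smallest nonzero absolute input over all states, which can be exponentially small after a perturbation. This leaves open whether the chain itself can be slow.

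The closest method is that of Gao et al. (2026), who compare two-block samplers by weak Poincaré inequalities (Röckner and Wang 2001; Andrieu et al. 2022). We use an inequality of this type and the standard way of deriving a rate from it. However, discarding every fiber on which a layer update contracts poorly means discarding $\Omega_1(\varepsilon)$. Its mass can be of order $\varepsilon$, which leads to the nonsummable rate $1/t$. The new step, Lemma 2, shows that only $\Omega_2(\varepsilon)$ has to be discarded.

The construction uses the fact that random subset sums approximate a target exponentially well (Lueker 1998). We prove the version we need by the Fourier method, as used for number partitioning by Borgs et al. (2001). Power laws arising from traps of varying depth are familiar from Bouchaud (1992).

### 3.3 An inverse-square bound

We need two lemmas. The first bounds the mass of near-ties at all scales simultaneously.

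**Lemma 1** *Let $0<\sigma\le1$, $0<\delta<1$, and $\Lambda=17N^2/(\delta\sigma)$. For a $\sigma$-perturbation of any RBM, with probability at least $1-\delta$,*
$$p(\Omega_1(\varepsilon))\le\Lambda\varepsilon\quad\text{and}\quad p(\Omega_2(\varepsilon))\le\Lambda^2\varepsilon^2\qquad\text{for all }\varepsilon>0. \tag{4}$$
*This also holds if only the biases are perturbed.*

*Proof* Let $Q(y,\varepsilon)\subset\mathbb R^d$ be the cube with center $y$ and side $2\varepsilon$. We use the Hardy–Littlewood maximal inequality (Rudin 1987, Theorem 7.4, whose covering proof applies equally to cubes). It states that for a probability measure $\nu$ on $\mathbb R^d$, the set of $y$ with $\nu(Q(y,\varepsilon))>a(2\varepsilon)^d$ for some $\varepsilon>0$ has volume at most $3^d/a$.

Fix a set $J$ of $d\in\{1,2\}$ units. Let $\xi\in[-\sigma,\sigma]^d$ be the noise in their biases, and condition on all other noise. Let $p'$ and $x'_k$ be the distribution and the inputs for $\xi=0$. Then $p\le e^dp'$, and $x_k=x_k'+\xi_k$ for $k\in J$. If $\nu$ is the law of $(-x'_k)_{k\in J}$ under $p'$, we obtain
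$$p(\text{all units in }J\text{ are }\varepsilon\text{-tied})\le e^d\,\nu(Q(\xi,\varepsilon)).$$
By the maximal inequality, except with probability $\delta'$, the right side is at most $(3e\varepsilon/\sigma)^d/\delta'$ for all $\varepsilon$.

Take $\delta'=\delta/(2N)$ for each single unit and $\delta'=\delta/N^2$ for each pair. The total failure probability is at most $\delta$. Summing over $J$ gives the bounds $6eN^2\varepsilon/(\delta\sigma)$ and $\tfrac92e^2N^4\varepsilon^2/(\delta\sigma^2)$, which imply (4). □

The second lemma is deterministic. It expresses that the oscillation of a single nearly tied unit cannot persist if Gibbs sampling is fast and near-ties are rare.

**Lemma 2** *Consider any RBM, and let $\varepsilon>0$ satisfy $\varepsilon^2\le\gamma/8$ and $p(\Omega_1(\varepsilon))\le1/2$. Every $f$ with mean zero and $|f|\le1$ satisfies*
$$\|\mathbf T^2f\|^2\le\frac{804}{\gamma^2}\left(\frac{\|f\|^2-\|\mathbf T^2f\|^2}{\varepsilon}+p(\Omega_2(\varepsilon))\right). \tag{5}$$
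*The same holds for the adjoint $\mathbf T^*=\mathbf T_v\mathbf T_h$.*

*Proof* Denote the expression in parentheses by $\eta^2$, and put
$$f_0=f,\quad f_1=\mathbf T_vf_0,\quad f_2=\mathbf T_hf_1,\quad f_3=\mathbf T_vf_2,\quad f_4=\mathbf T_hf_3=\mathbf T^2f .$$
These functions have mean zero, are bounded by one, and have nonincreasing norms.

Define an orthogonal projection $\mathbf R_v$ fiber by fiber. If exactly one visible unit $j$ is $\varepsilon$-tied, it projects onto $\chi_j$. Otherwise it is zero. Let $\mathbf U_v=\mathbf I-\mathbf G_v-\mathbf R_v$. The projections $\mathbf G_v,\mathbf R_v,\mathbf U_v$ are mutually orthogonal and commute with $\mathbf T_v$. Define $\mathbf R_h$ and $\mathbf U_h$ in the same way. We show in turn that

(i) $\|\mathbf U_vf_i\|\le\eta$ and $\|\mathbf U_hf_i\|\le\eta$ for $i=1,2,3$,

(ii) $\|\mathbf R_vf_2\|^2$ and $\|\mathbf R_hf_2\|^2$ are at most $200\eta^2/\gamma$, and

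(iii) these bounds imply (5).

*Step (i):* Consider a fiber with at most one $\varepsilon$-tied visible unit. Every $\chi_J$ in the range of $\mathbf U_v$ contains a unit that is not $\varepsilon$-tied. Its eigenvalue $\lambda$ thus satisfies $1-\lambda^2\ge1-e^{-2\varepsilon}\ge\varepsilon$, because $\varepsilon\le1/2$. All other fibers lie in $\Omega_2(\varepsilon)$. For $|g|\le1$ it follows that
$$\|\mathbf U_v\mathbf T_vg\|^2\le\|\mathbf U_vg\|^2\le\frac{\|g\|^2-\|\mathbf T_vg\|^2}{\varepsilon}+p(\Omega_2(\varepsilon)).$$
Apply this to $f_0$ and $f_2$, and its hidden counterpart to $f_1$ and $f_3$.

*Step (ii):* Let $g=f_2-f_3=(\mathbf I-\mathbf T_v)f_2$ and $r=\mathbf R_vg$. Since $\lambda_j\le0$ in (3), we have $\|\mathbf R_vf_2\|\le\|r\|$. We bound $\|r\|$ by showing that $|r|$ is close both to a function of $\mathbf v$ and to a function of $\mathbf h$.

As $\mathbf G_vg=0$, we have $r=g-\mathbf U_vg$, and step (i) gives
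$$\|\mathbf U_hr\|\le\|\mathbf U_hg\|+\|\mathbf U_vg\|\le4\eta .$$
On each fiber where it does not vanish, $r=\alpha(\mathbf h)\chi_j$ with $|\alpha(\mathbf h)|\le2$ and $|x_j|\le\varepsilon$. Set $\alpha=0$ on the other fibers. In particular, $|r|\le2e^{\varepsilon/2}\le3$.

The function $\mathbf R_hr$ depends only on the values of $r$ at states with an $\varepsilon$-tied hidden unit. If $r$ is nonzero at such a state, a visible unit is $\varepsilon$-tied as well. Hence $\|\mathbf R_hr\|^2\le9\,p(\Omega_2(\varepsilon))\le9\eta^2$, and
$$\|r-\mathbf G_hr\|^2=\|\mathbf U_hr\|^2+\|\mathbf R_hr\|^2\le25\eta^2 .$$
So $|r|$ is within distance $5\eta$ of $|\mathbf G_hr|$, a function of $\mathbf v$.

Next, $\big||\chi_j|-1\big|\le\varepsilon$ for an $\varepsilon$-tied unit, and $\|\alpha\|=\|r\|$. So $|r|$ is within distance $\varepsilon\|r\|$ of $|\alpha|$, a function of $\mathbf h$. Together,
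$$\mathcal D(|r|)\le25\eta^2+\varepsilon^2\|r\|^2 .$$
On the other hand, $r$ vanishes outside $\Omega_1(\varepsilon)$, so the Cauchy–Schwarz inequality gives $\operatorname{Var}|r|\ge\|r\|^2/2$. By (1),
$$\frac\gamma4\|r\|^2\le25\eta^2+\frac\gamma8\|r\|^2,$$
that is, $\|r\|^2\le200\eta^2/\gamma$.

The same argument with the layers exchanged, applied to $f_1-f_2=(\mathbf I-\mathbf T_h)f_1$, gives this bound for $\|\mathbf R_hf_1\|^2$. Finally, $\|\mathbf R_hf_2\|\le\|\mathbf R_hf_1\|$.

*Step (iii):* We have
$$\mathcal D(f_2)=\|\mathbf R_vf_2\|^2+\|\mathbf U_vf_2\|^2+\|\mathbf R_hf_2\|^2+\|\mathbf U_hf_2\|^2\le402\eta^2/\gamma .$$
By (1), $\|f_4\|^2\le\|f_2\|^2\le804\eta^2/\gamma^2$. The hypotheses are symmetric in the two layers, which gives the claim for $\mathbf T^*$. □

We can now prove the upper bound.

**Theorem 1** *There is an absolute constant $C$ such that the following holds. Let $0<\sigma\le1$ and $0<\delta<1$, and take a $\sigma$-perturbation of any RBM with $N$ units. With probability at least $1-\delta$,*
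$$\operatorname{cov}_{\mathbf T}(t)\le\frac{C\,N^4}{\delta^2\gamma^6\,(\sigma t)^2}\qquad\text{for all }t\ge1. \tag{6}$$
*On this event, the total variation error from any $B$-warm start is at most $B$ times this bound. It suffices to perturb the biases.*

*Proof* Assume (4). Let $f$ have mean zero and $|f|\le1$. Put $K=804/\gamma^2$ and $a_k=\|\mathbf T^{2k}f\|^2\le1$. For $k\ge1$ with $a_k>0$, choose
$$\varepsilon=\frac1\Lambda\sqrt{\frac{a_k}{2K}}\le\frac{\gamma}{40\Lambda}.$$
Since $\Lambda\ge1$, the hypotheses of Lemma 2 hold. Moreover, $K\,p(\Omega_2(\varepsilon))\le a_k/2$. Applying (5) to $\mathbf T^{2k-2}f$ gives
$$a_{k-1}-a_k\ge\frac{\varepsilon a_k}{2K}=\frac{a_k^{3/2}}L,\qquad\text{where } L=\Lambda(2K)^{3/2}\ge1 .$$
Because $1-(1+u)^{-1/2}\ge u/4$ for $u\in[0,1]$,
$$a_k^{-1/2}-a_{k-1}^{-1/2}\ge a_k^{-1/2}\Big(1-\big(1+\sqrt{a_k}/L\big)^{-1/2}\Big)\ge\frac1{4L}.$$
Therefore $a_k\le16L^2/(k+1)^2$ for all $k\ge0$. The same bound holds for $\mathbf T^*$.

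Now let $f$ and $g$ be the centered versions of two functions with values in $[0,1]$, and let $k=\lfloor t/4\rfloor$. Then
$$|\langle g,\mathbf T^tf\rangle|\le\|(\mathbf T^*)^{2k}g\|\,\|\mathbf T^{2k}f\|\le256L^2/t^2 .$$
This proves (6). The statement on warm starts follows from (2). □

## 4 An RBM attaining the exponent

The example of Sect. 3.1 is destroyed by noise, because its two units have only one input each that could be close to zero. We give them exponentially many, selected by a register, and let the register change only when the two units disagree.

### 4.1 Construction

Let $N=3n+3$ and $3\ln N\le M\le N$. The visible units are two *keys* $a_1,a_2$ and units $u_i,u_i'$ for $i=1,\dots,n$. The hidden units are a *gate* $z$ and a *register* $\mathbf y=(y_1,\dots,y_n)$. The parameters $\boldsymbol\theta_0$ are defined by the energy
$$\mathcal E_0=Mz(1-a_1+a_2)+\sum_{i=1}^n\Big[3My_i(1-u_i)+3Mu_i'(1-y_i)+\big(\ln n+M(1-z)\big)(u_i-u_i')\Big]. \tag{7}$$
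This is an RBM whose parameters have absolute value at most $3M$. Let $p_0$ be its distribution.

Given $z$, the two keys and the $n$ triples $(u_i,y_i,u_i')$ are independent. With $\rho=e^{-M(1-z)}/n$, a triple has the following unnormalized probabilities.

| $u_iy_iu_i'$ | 000, 111 | 100, 110 | 010, 101 | 001, 011 |
|---|---|---|---|---|
| weight | $1$ | $\rho$ | $e^{-3M}$ | $e^{-3M}/\rho$ |

If $z=1$, a triple can pass between 000 and 111 through states of weight $1/n$. If $z=0$, every flip out of 000 or 111 costs energy at least $M$. When all triples are in these two states, opening the gate also costs at least $M$ unless $(a_1,a_2)=(1,0)$.

The six minor weights in the table are at most $1/n$. The partition function therefore lies between $2^n$ and $8(2+6/n)^n\le8e^32^n$.

The RBM has at most $N^2/2$ parameters, including the zero weights. If $\|\boldsymbol\theta-\boldsymbol\theta_0\|_\infty\le2N^{-2}$, all energies thus change by at most one, and
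$$e^{-2}\le p/p_0\le e^2,\qquad\quad \tfrac18e^{-5}\,2^{-n}\le p(s)\le e^2\,2^{-n}\quad\text{whenever }\mathcal E_0(s)=0. \tag{8}$$

### 4.2 Convergence rate of Gibbs sampling

**Lemma 3** *There is an absolute constant $c>0$ such that $\gamma\ge c/N^2$ whenever $\|\boldsymbol\theta-\boldsymbol\theta_0\|_\infty\le2N^{-2}$.*

*Proof* The variance and both terms of $\mathcal D(f)$ are minima of $\mathbb E(f-g)^2$ over fixed classes of functions $g$. By (8), each changes by a factor of at most $e^2$ when $p$ is replaced by $p_0$. This is the argument of Holley and Stroock (1987). By (1), it suffices to prove $\operatorname{Var}f=O(N^2)\,\mathcal D(f)$ under $p_0$.

Write $\operatorname{Var}_k$ for the variance over unit $k$ given all other units, and note that $\mathbb E\operatorname{Var}_kf\le\mathcal D(f)$. Let $\bar f=\mathbb E[f\mid z=1]$.

*Open gate.* Let $z=1$ and consider one triple. Join every state to 000 using the path $111\to110\to100\to000$, with 010 and 001 attached to 000, and 101 and 011 attached to 111. Each path has at most four edges, and the weight along it is at least $1/n$ times the initial weight.

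An edge whose ends have probabilities $\pi$ and $\pi'$ contributes at least $\frac12\min\{\pi,\pi'\}$ times its squared increment to $\sum_k\mathbb E\operatorname{Var}_k$. Applying the Cauchy–Schwarz inequality along the eight paths bounds the variance of a function of the triple by $64n\sum_k\mathbb E\operatorname{Var}_k$.

Under a product measure, the variance is at most the sum of the expected variances over the factors (Efron and Stein 1981). Hence
$$\mathbb E\big[\mathbb 1_{z=1}(f-\bar f)^2\big]\le64n\sum_{k\ne z}\mathbb E\operatorname{Var}_kf\le64nN\,\mathcal D(f). \tag{9}$$

*Closed gate.* Let $s^z_{\mathbf y}$ be the state with gate $z$, keys $(1,0)$, and $\mathbf u=\mathbf u'=\mathbf y$. Both $s^0_{\mathbf y}$ and $s^1_{\mathbf y}$ have energy zero. Moreover,
$$p_0(s^0_{\mathbf y}\mid z=0,\mathbf y)\ge\tfrac14(1-2ne^{-M})\ge\tfrac18. \tag{10}$$
For a state $s$ with $z=0$ and register $\mathbf y$, write
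$$f(s)-\bar f=\big(f(s)-f(s_{\mathbf y}^0)\big)+\big(f(s_{\mathbf y}^0)-f(s_{\mathbf y}^1)\big)+\big(f(s_{\mathbf y}^1)-\bar f\big).$$
We bound $\mathbb E[\mathbb 1_{z=0}(\cdot)^2]$ for each of the three terms using (10).

- On a fiber, the mean square of the first term is at most $1+8$ times the conditional variance of $f$. This contributes at most $9\mathcal D(f)$.
- The second term contributes at most $8\sum_{\mathbf y}p_0(s^0_{\mathbf y})\big(f(s^0_{\mathbf y})-f(s^1_{\mathbf y})\big)^2\le16\,\mathbb E\operatorname{Var}_zf\le16\mathcal D(f)$.
- The third term contributes at most eight times the left side of (9).

Thus $\operatorname{Var}f\le\mathbb E(f-\bar f)^2=O(N^2)\,\mathcal D(f)$. □

### 4.3 Frequency of double near-ties

When the gate is closed, the inputs of the keys consist of noise alone. After a $\sigma$-perturbation they form the vector $\sigma Y(\mathbf y)$, where
$$Y(\mathbf y)=X_0+\sum_{i=1}^ny_iX_i$$
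and $X_0,\dots,X_n$ are independent and uniform on $[-1,1]^2$.

**Lemma 4** *There is an absolute constant $\kappa_1>0$ with the following property. For every $\delta\in(0,1)$ there is $c'_\delta>0$ such that, for all sufficiently large $n$, with probability at least $1-\delta$,*
$$2^{-n}\,\#\{\mathbf y:|Y(\mathbf y)|\le r\}\ge c'_\delta\,r^2/n\qquad\text{for all }r\in[e^{-\kappa_1n},1].$$

*Proof* Let $m=X_0+\frac12\sum_{i\ge1}X_i$. For fixed $X_0,\dots,X_n$ and uniform $\mathbf y$, the characteristic function of $Y-m$ is
$$\varphi(\omega)=\prod_{i=1}^n\cos(\omega\cdot X_i/2).$$
We first compare it with a Gaussian one. With $\operatorname{sinc}u=\sin(u)/u$, the Cauchy–Schwarz inequality gives
$$\mathbb E_X|\varphi(\omega)|\le\Big(\frac{1+\operatorname{sinc}\omega_1\operatorname{sinc}\omega_2}2\Big)^{n/2}\le e^{-c_1n\min\{|\omega|^2,1\}} \tag{11}$$
for an absolute constant $c_1\in(0,1/24]$. The last step holds because the product of the sinc functions is $1-|\omega|^2/6+O(|\omega|^4)$ near zero and is bounded away from one elsewhere.

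Let $R=e^{c_1n/3}$ and
$$I_n=n\int_{|\omega|\le R}\big|\varphi(\omega)-e^{-n|\omega|^2/24}\big|\,d\omega .$$
By (11), the region $1\le|\omega|\le R$ contributes at most $2\pi nR^2e^{-c_1n}=o(1)$ to $\mathbb E_XI_n$. On $|\omega|\le1$, substitute $\omega=w/\sqrt n$. For fixed $w$, the law of large numbers gives $\varphi(w/\sqrt n)\to e^{-|w|^2/24}$ in mean. The expected integrand is at most $2e^{-c_1|w|^2}$. By dominated convergence, $\mathbb E_XI_n\to0$.

Next, choose a real Schwartz function $k$ on $\mathbb R^2$ with $|k|\le1$ and compactly supported Fourier transform, such that $\psi(x)=(1-|x|^2)k(x)^2$ has positive integral. The last property is achieved by rescaling the argument of any nonzero such $k$. Then $\psi\le\mathbb 1_{|x|\le1}$, and $\hat\psi$ is supported in a ball of some fixed radius $b$.

Let $\kappa_1=c_1/4$. For large $n$, every $r\in[e^{-\kappa_1n},1]$ satisfies $b/r\le R$. Let $\phi$ be the Gaussian density with mean $m$ and covariance $(n/12)\mathbf I$. Fourier inversion gives
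$$\Big|\mathbb E_{\mathbf y}\psi(Y/r)-r^2\!\int\psi(x)\phi(rx)\,dx\Big|\le\|\hat\psi\|_\infty\,\frac{r^2I_n}n .$$
The density $\phi$ is $O(n^{-3/2})$-Lipschitz, and $\phi(0)\ge n^{-1}e^{-6|m|^2/n}$. Uniformly in $r$, therefore,
$$2^{-n}\#\{\mathbf y:|Y(\mathbf y)|\le r\}\ge\frac{r^2}n\Big(e^{-6|m|^2/n}\!\int\psi\;-\;O(n^{-1/2}+I_n)\Big).$$
For $n\ge2$ we have $\mathbb E_X|m|^2\le n/2$, so $|m|^2\le n/\delta$ with probability at least $1-\delta/2$. Since $I_n\to0$ in probability, the lemma follows with $c'_\delta=\frac12e^{-6/\delta}\int\psi$. □

### 4.4 Convergence rate of the flip-the-state operator

**Theorem 2** *There are absolute constants $c,\kappa>0$, and for every $\delta\in(0,1)$ constants $c_\delta>0$ and $N_\delta$, such that the following holds. Let $N=3n+3\ge N_\delta$, $3\ln N\le M\le N$, and $0<\sigma\le N^{-2}$. Take a $\sigma$-perturbation of the RBM (7). Then $\gamma\ge c/N^2$, and with probability at least $1-\delta$ all of the following are true.*

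*(a) There is a $3$-warm distribution $\mu$ with*
$$\|\mu\mathbf T^t-p\|_{\mathrm{TV}}\ge\frac{c_\delta}{N(1+\sigma t)^2}\qquad\text{for all }1\le t\le e^{\kappa M}.$$

*(b) There is a state $s$ with $\|\mathbf T^t(s,\cdot)-p\|_{\mathrm{TV}}\ge1/2$ for all $t\le e^{\kappa M}$.*

*(c) $\mathrm{SLEM}(\mathbf T)\ge1-2Ne^{-\kappa M}$.*

*Proof* The bound on $\gamma$ is Lemma 3. Let $\kappa=\min\{1/2,\kappa_1/4\}$. We work on the event of Lemma 4 and assume that no input is exactly zero, which holds almost surely.

*Traps.* Fix $1\le t\le e^{\kappa M}$ and put $\varepsilon=\min\{\sigma,1/(24t)\}$. Define
$$A_t=\{s:\ z=0,\ a_1=a_2,\ \mathbf u=\mathbf u'=\mathbf y,\ \sigma|Y(\mathbf y)|\le\varepsilon\}.$$
These states have $\mathcal E_0=0$. For large $N$, the ratio $r=\varepsilon/\sigma$ satisfies $1\ge r\ge1/t\ge e^{-\kappa_1n}$. Also $r\ge1/(24(1+\sigma t))$. Lemma 4 and (8) give
$$p(A_t)\ge\frac{2c_\delta}{N(1+\sigma t)^2} \tag{12}$$
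for a suitable $c_\delta>0$.

Call a step from $A_t$ *regular* if both keys flip and nothing else changes. A regular step stays in $A_t$, and two regular steps return to the starting state. In $A_t$, flipping any unit other than a key costs energy at least $M-N\sigma\ge M-1$. If the hidden layer is unchanged, each key flips with probability at least $e^{-\varepsilon}$. Hence, for large $N$, the probability that one of the first $t$ steps is not regular is at most
$$t\,(2\varepsilon+Ne^{1-M})\le\tfrac1{12}+eN^{-1/2}\le\tfrac16. \tag{13}$$

*(a)* Let $F=\{z=0,\ a_1=a_2\}$. Flipping $a_1$ maps $F$ injectively into its complement and changes the energy by at most $N\sigma\le\ln2$. Thus $p(F)\le2/3$, and $\mu=p(\cdot\mid\Omega\setminus F)$ is $3$-warm. It gives no mass to $A_t$.

A stationary chain is as likely to go from outside $A_t$ to $A_t$ in $t$ steps as the other way around. By (13),
$$\mu\mathbf T^t(A_t)\le3\,\mathbb P(S_0\notin A_t,\,S_t\in A_t)=3\,\mathbb P(S_0\in A_t,\,S_t\notin A_t)\le\tfrac12p(A_t).$$
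The claim follows from (12).

*(b)* Let $t_*=\lfloor e^{\kappa M}\rfloor$. By (12), $A_{t_*}$ contains two states $s,s'$ that differ only in the keys. By (13), the chain started in $s$ stays in $\{s,s'\}$ for $t_*$ steps with probability at least $5/6$. By (8), this pair has stationary mass $O(2^{-n})$.

*(c)* Let $t$ be the largest even integer not exceeding $t_*$. Both $\mathbf T^t(s,s)$ and $\mathbf T^t(s',s')$ are at least $5/6$, so
$$\tfrac53\le\operatorname{tr}\mathbf T^t\le1+2^N\,\mathrm{SLEM}(\mathbf T)^t .$$
Hence $1-\mathrm{SLEM}(\mathbf T)\le(N+1)\ln(2)/t\le2Ne^{-\kappa M}$ for large $N$. □

## 5 Discussion

### 5.1 Convergence rate

Take $M=N$, $\sigma=N^{-2}$, and $\delta=1/4$ in Theorem 2. At $t=\lfloor e^{\kappa N}\rfloor$, part (a) and (2) rule out every bound
$$\operatorname{cov}_{\mathbf T}(t)\le\mathrm{poly}(N,\|\boldsymbol\theta\|_\infty,1/\sigma,1/\gamma)\;t^{-2-\beta},\qquad\beta>0,$$
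that is supposed to hold with probability at least $1/2$ for the perturbation of an arbitrary RBM. So the exponent in Theorem 1 is optimal. Part (b) shows that warm starts cannot be replaced by worst-case starts.

By part (c), the SLEM can favor Gibbs sampling by an exponential factor in the gap, and this happens on most of a cube of parameters with side $2N^{-2}$. A superpolynomial factor occurs as soon as $M/\ln N\to\infty$.

### 5.2 Autocorrelation

The rate in (6) is summable. On the event of Theorem 1, adding the smaller of one and (6) over all lags gives
$$\sum_{t=-\infty}^\infty\operatorname{Cov}\big(f(S_0),f(S_t)\big)=O\Big(\frac{N^2}{\delta\sigma\gamma^3}\Big)\qquad\text{for all }f:\Omega\to[0,1].$$
Noise therefore gives a polynomial bound on the asymptotic variance of bounded statistics, although it gives none on the inverse spectral gap. The two criteria can disagree exponentially on the same RBM.

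### 5.3 Restoring a geometric rate

Suppose that all single-unit eigenvalues satisfy $\lambda_j^2\le1-\varepsilon$. For $f$ of mean zero, the eigenbasis of Sect. 3.1 and (1) give
$$\|f\|^2-\|\mathbf Tf\|^2\ge\varepsilon\,\mathcal D(\mathbf T_vf)\ge\tfrac12\varepsilon\gamma\,\|\mathbf Tf\|^2 .$$
The SLEM is then at most $(1+\varepsilon\gamma/2)^{-1/2}$. This is a comparison of the known type described in Sect. 3.2.

The assumption holds for $\mathbf T$ if all parameters are multiples of $\varepsilon\le1/2$, because exact ties have eigenvalue zero. By Lemma 3, rounding the parameters in Theorem 2 to multiples of $N^{-2}$ thus gives $\mathbf T$ a spectral gap of order at least $N^{-4}$. For $M=N$, this is an exponential improvement.

For arbitrary parameters, the assumption is met by using the Gibbs update whenever $|x_k|\le\varepsilon\le1/2$. It is also met, with $\varepsilon=1-\alpha^2$, by the unit-wise mixture with weight $\alpha<1$ on the flip-the-state update that Brügge et al. (2013) suggested.

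## 6 Conclusions

For randomly perturbed RBMs and warm starts, the ergodicity theorem for the flip-the-state operator can be strengthened to an error bound of order $t^{-2}$, with a constant polynomial in $N$, $1/\sigma$, and $1/\gamma$. No larger exponent is possible with such a constant. The exponent counts the nearly tied units needed to trap the chain.

Our upper and lower bounds agree in their dependence on $\sigma t$, but not in their polynomial prefactors. The lower bound uses a designed RBM and noise of size at most $N^{-2}$, and it does not say how often trained RBMs contain such traps. It also remains open what rate can be guaranteed from a single starting state chosen before the noise is drawn.
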